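# The Price of Trotterizing Single-Call Mirror-Prox in Quantum Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

Multiplicative weights is a standard way to solve a zero-sum game: each player multiplies their strategy by the exponential of their payoff vector and renormalizes. In a quantum game, strategies and payoffs are matrices that need not commute, so this instruction has many inequivalent readings. This paper studies how much the choice matters.

In the model of Jain and Watrous [JW09], Alice and Bob send unentangled mixed states $\alpha,\beta$ to a referee, Roger. Bob then pays Alice $u(\alpha,\beta)=\mathrm{Tr}[U(\alpha\otimes\beta)]$, where $U$ is Hermitian and $\|U\|\le1$. Roger's feedback on $\Psi=(\alpha,\beta)$ is $F(\Psi)=(\mathrm{Tr}_B[U(I\otimes\beta)],-\mathrm{Tr}_A[U(\alpha\otimes I)])$. The pair is an $\epsilon$-Nash equilibrium if
$$\mathrm{Gap}(\alpha,\beta)=\max_{\alpha'}u(\alpha',\beta)-\min_{\beta'}u(\alpha,\beta')\le\epsilon .$$

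Given an update rule $M$, applied to each player separately, the single-call mirror-prox method is
$$\Psi_{t+1}=M(\hat\Psi_t,\eta F(\Psi_t)),\qquad \hat\Psi_{t+1}=M(\hat\Psi_t,\eta F(\Psi_{t+1})).\tag{1}$$
Throughout, both players start maximally mixed, the step size $\eta\in(0,1/4]$ is constant, and the output is the average of $\Psi_0,\dots,\Psi_{N-1}$. Write $\Lambda(Y)=e^Y/\mathrm{Tr}\,e^Y$. Vasconcelos et al. [VVM+23] showed that the rule $M(\rho,G)=\Lambda(\log\rho+G)$ solves games with $n$ qubits per player in $O(n/\epsilon)$ steps, improving on the $O(n/\epsilon^2)$ of [JW09].

Their motive for making a single call was the cost of preparing states. However, each of their iterates is still the Gibbs state of a new Hamiltonian. It is tempting to reuse the previous state instead, through the filter $\rho\mapsto e^{G/2}\rho e^{G/2}$ or its refinement by a Trotter product,
$$T_r(\rho,G)\ \propto\ \big(e^{G/2r}\rho^{1/r}e^{G/2r}\big)^r .$$
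Under $T_r$, a player stores $\rho^{1/r}$, filters it, and plays its normalized $r$-th power (see Algorithm 1). Every $T_r$ is exact on classical games, and $T_r(\rho,G)\to\Lambda(\log\rho+G)$ as $r\to\infty$. This raises a question:

*How large must $r$ be for the quadratic speedup, or any convergence guarantee, to survive?*

We answer it up to constant factors. For $n$ above an absolute constant and a horizon $N$ fixed in advance, the worst-case gap is
$$\Theta\Big(\min\Big\{1,\ \frac{n}{\eta N}+\Big(\frac{\eta N}{r}\Big)^2\Big\}\Big).$$
For small $\epsilon$, therefore, $r=\Theta(n/\epsilon^{3/2})$ is necessary and sufficient, and no choice of $\eta$ and $N$ compensates for a smaller $r$. In fact, for each $r$ there is one game on $O(1)$ qubits whose gap eventually stays above an absolute constant, whatever $\eta$ is.

We then ask whether another reading of multiplicative weights could avoid an error floor. Among smooth, basis-independent rules that are exact on commuting inputs, with at least two qubits per player, this is possible only for those that agree with $\Lambda(\log\rho+G)$ to first order.

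Earlier lower bounds for (1), by Su, Vlatakis-Gkaragkounis and Xiong [SVX26], concern exact mirror steps. They show that the uniform average needs $\Omega(1/\epsilon)$ iterations. Alternatives to the exponential replicator dynamics of [JPS22] were introduced for common-interest games in [LPSV23]. On pure states, $T_1$ is essentially Oja's algorithm, for which Garber [Gar23] proved a regret bound on commuting payoffs and conjectured linear regret in general. Grasselli and Streater [GS01] singled out the geometry of $\Lambda$ by a duality property.

The closest negative result is that of Barakat et al. [BKP+26]. They give a non-Hessian geometry in which an adversary forces linear regret by driving the learner around a loop. We also use loops, but have no adversary to drive them: the game is fixed and bilinear, and both players run the same optimistic method.

## TROTTERIZED MIRROR-PROX METHODS

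**Theorem 1 (Main Result).** *There are absolute constants $c,C,n_0>0$ with the following property. Let $n\ge n_0$ and $r,N\ge1$ be integers, let $\eta\in(0,1/4]$, and put $S=\eta N$. Then the output of (1) with $M=T_r$ satisfies*
$$c\min\Big\{1,\frac nS+\frac{S^2}{r^2}\Big\}\ \le\ \sup_U\mathrm{Gap}\ \le\ C\min\Big\{1,\frac nS+\frac{S^2}{r^2}\Big\},$$
*where the supremum is over games with $n$ qubits per player.*

The best guarantee over all $\eta,N$ is thus $\Theta(\min\{1,(n/r)^{2/3}\})$. For small $\epsilon$, the least total number $Nr$ of Trotter steps is $\Theta(n^2/\epsilon^{5/2})$. This counts factors of the product formula and is not a gate lower bound for other implementations.

The lower bound rests on two constructions, given in the next two sections. Idle qubits do not affect the dynamics, so both extend to all larger $n$.

**Lemma 1 (Short Horizons).** *For every $C_1\ge1$ there are $c,C,S_0>0$ such that, whenever $S_0\le S\le C_1r$, some game on $O(1)$ qubits has $\mathrm{Gap}\ge cS^2/r^2-C/S$.*

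**Lemma 2 (Long Horizons).** *There are absolute constants $c>0$ and $C_1\ge1$ such that, for every $r$, a single game on $O(1)$ qubits has $\mathrm{Gap}\ge c$ for all $\eta\in(0,1/4]$ and all $N$ with $S\ge C_1r$.*

On the logarithm $Y$ of an unnormalized state, $T_r$ acts by the symmetric Baker–Campbell–Hausdorff formula. When $\|Y\|$ and $\|H\|$ are at most a small multiple of $r$,
$$r\log\big(e^{H/2r}e^{Y/r}e^{H/2r}\big)=Y+H+\frac{[Y,[Y,H]]}{12r^2}+O\Big(\frac{\|H\|^2\|Y\|}{r^2}+\frac{\|H\|(\|Y\|+\|H\|)^4}{r^4}\Big).\tag{2}$$
We write $d=2^n$ and $\langle A,B\rangle=\mathrm{Tr}[AB]$.

*Proof of Theorem 1.* The gap never exceeds 2, so for the upper bound assume $1\le S\le c_0r$ with $c_0$ small. By (2) and induction, Alice's logarithms have norm at most $2S$ and satisfy
$$Y_t=\hat Y_{t-1}+\eta m_t,\qquad \hat Y_t=\hat Y_{t-1}+\eta g_t .$$
Here $m_t$ and $g_t$ are within $\gamma=O(S^2/r^2)$ of her feedback at times $t-1$ and $t$. She is therefore running exact optimistic mirror descent with payoffs $g_t$ and predictions $m_t$.

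Put $a_t=\|\alpha_t-\hat\alpha_t\|_1$ and $a_t'=\|\alpha_t-\hat\alpha_{t-1}\|_1$, and define $b_t,b_t'$ likewise for Bob. Negative von Neumann entropy is 1-strongly convex in trace norm, so [RS13, Lemma 1] gives, for every state $\rho$,
$$\sum_{t=1}^N\langle g_t,\rho-\alpha_t\rangle\le\frac{\log d}{\eta}+\sum_{t=1}^N\Big(\|g_t-m_t\|\,a_t-\frac{a_t^2+a_t'^2}{2\eta}\Big).$$
Since $\|g_t-m_t\|\le b_t'+b_{t-1}+2\gamma$, we have
$$\|g_t-m_t\|\,a_t\le\tfrac32a_t^2+\tfrac12(b_t'^2+b_{t-1}^2)+2\gamma^2 .$$
Add Bob's inequality. As $\eta\le1/4$, the negative terms absorb all the squared distances. The two true regrets thus sum to at most $2\eta^{-1}\log d+4N(\gamma+\gamma^2)$. This sum, divided by $N$, is the gap of the average of $\Psi_1,\dots,\Psi_N$. Shifting the indices costs at most $4/N$, which proves the upper bound.

For the lower bound, first take $U=|0\rangle\langle0|\otimes I$. Alice's weight on $|0\rangle$ at time $t$ is at most $e^{\eta t}/d$, so
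$$\mathrm{Gap}\ge\tfrac12\min\{1,(n-1)\log2/S\}.\tag{3}$$
Take $C_1$ from Lemma 2, which covers $S\ge C_1r$. Bound (3) covers $S\le S_0$. In between, a suitable convex combination of (3) and Lemma 1 absorbs the term $-C/S$. ∎

## A HIDDEN BEST RESPONSE

To prove Lemma 1, we give Alice a two-dimensional block of small weight and let Bob steer its logarithm along a prescribed path. The commutator in (2) then makes her underestimate the block's cumulative payoff.

**The path.** For $w\in[0,1]$, let $y_1=w+4w(1-w)(1-2w)$, $y_2=w(1-w)$, and
$$P(w)=y_1\sigma_z+y_2\sigma_x-\big(w+6w(1-w)\big)I,$$
where $\sigma_x,\sigma_z$ are Pauli matrices. Then
$$P(0)=0,\quad P(1)=\sigma_z-I,\quad \lambda_{\max}(P(w))\le-w(1-w),\quad \langle0|P'(1)|0\rangle=10 .$$
Integration by parts gives
$$\int_0^1\langle0|[P,[P,P']]|0\rangle\,dw=4\int(y_2^2\,dy_1-y_1y_2\,dy_2)=6\int y_2^2\,dy_1=-\frac1{35}.\tag{4}$$
Put $Q(\tau)=P(\tanh\tau/\tanh1)$. Its derivative has the form $Q'(\tau)=\sum_{k=0}^4Q_k\tanh^k\tau$ for fixed matrices $Q_k$.

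**The game.** Choose absolute constants $0<\delta\ll\nu_0\ll1$, and set $\kappa=\delta/C_1$ and $S_0=1/(\kappa\delta)$. Index Bob's basis by $z\in\{\pm1\}^4$. For an offset $|\nu|\le\nu_0$, let $B(z)=\nu I+\sum_kQ_kz_1\cdots z_k$ and
$$U=\sum_z\Big(\big(\kappa B(z)\oplus0_{d-2}\big)-\frac{z_1+\dots+z_4}{S}I\Big)\otimes|z\rangle\langle z| .$$
Alice's states are proportional to $e^{Y_t}\oplus I$ and $e^{\hat Y_t}\oplus I$, with $\|Y_t-\hat Y_t\|=O(\eta\kappa)$. Write $\lambda_t=\lambda_{\max}(\hat Y_t)$ and $\tau=t/N$.

Without the block, Bob's bits would be independent with mean $\tanh\tau$. The block shifts his log-weights at time $t+1$ by $O(R_t)$, where $R_t=(\eta\kappa/d)\sum_{s\le t}e^{\lambda_s}$. Since $\kappa S\le\delta r$, formula (2) shows that as long as $R_t\le\delta$,
$$\hat Y_{t+1}-\hat Y_t=\eta\kappa\big(Q'(\tau)+\nu I+O(\delta)\big).\tag{5}$$

Summing (5) gives $\hat Y_t=\kappa S\,(Q(\tau)+\tau\nu I+O(\tau\delta))$. So there are absolute $c,\tau_0>0$ for which the following hold while (5) does:

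- For $\tau\le1-\tau_0$, we have $\lambda_t\le-c\eta\kappa t$.
- For $\tau\ge1-\tau_0$, the top eigenvector is close to $|0\rangle$, so $\lambda_{t+1}\ge\lambda_t+c\eta\kappa$.

If also $\lambda_s\le0$ for all $s\le t$, two geometric series give $R_t=O(1/d)$. This is below $\delta$ for a large constant $d$. By induction, (5) holds until $\lambda_t$ first becomes positive.

**Tuning the offset.** The quantity $\max_{1\le t\le N}\lambda_t$ is continuous in $\nu$. It is negative at $\nu=-\nu_0$. It is positive at $\nu=\nu_0$, since otherwise (5) would hold throughout and give $\lambda_N>0$. Choose $\nu$ at which it vanishes. Then (5) holds throughout, $\lambda_N=0$, and the top eigenvector of $\hat Y_N$ is $v=|0\rangle+O(\delta)$.

Let $B_t$ be the mean of $B(z)$ under $\beta_t$. Summing (2), and using $1/\delta\le\kappa S\le\delta r$, gives
$$\hat Y_N=\eta\kappa\sum_{t=1}^NB_t+\frac{(\kappa S)^3}{12r^2}\Big(\int_0^1[Q,[Q,Q']]\,d\tau+O(\delta)\Big).$$
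Evaluating at $v$ and applying (4) yields $\eta\kappa\sum_t\langle v|B_t|v\rangle\ge(\kappa S)^3/(500r^2)$.

Disregard the part of the payoff that does not depend on Alice. Against Bob's average, $v$ earns at least $\kappa^3S^2/(500r^2)-O(1/S)$, while Alice's average earns $O(R_N/S)$. This proves Lemma 1. ∎

## A SELF-SUSTAINING TRAP

Lemma 2 requires Bob to keep moving forever. We split Alice's space into an *engine*, which sustains an oscillation, and a *trap*, in which that oscillation suppresses a profitable state. The engine is a variant of the Nosé–Hoover oscillator [Hoo85]. The trap uses the principle of dynamic stabilization familiar from ion traps [Pau90].

**Step 1: an attracting cycle.** Let $W(q,\xi)=\log(e^\xi\cosh q+e^{-\xi})$. For small $\delta>0$, consider
$$\psi'=-W_q-W_\xi\psi,\qquad q'=\psi,\qquad\xi'=\psi^2/2-\delta^2.\tag{6}$$
In the variables $(\tilde\psi,\tilde q,\tilde\xi)=(\psi,q,\xi)/\delta$, this reads
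$$\tilde\psi'=-\tilde q/2-\delta\tilde\xi(\tilde q/2+\tilde\psi)+O(\delta^2),\qquad\tilde q'=\tilde\psi,\qquad\tilde\xi'=\delta(\tilde\psi^2/2-1).$$
Put $E=\tilde\psi^2/2+\tilde q^2/4$ and $T_0=2\sqrt2\pi$. The return map to $\{\psi=0,q>0\}$ is smooth in $\delta$ and equals
$$(E,\tilde\xi)\mapsto(E,\tilde\xi)+\delta T_0\,(-\tilde\xi E,\ E/2-1)+O(\delta^2).$$
The implicit function theorem gives a fixed point $(2,0)+O(\delta)$, with complex conjugate multipliers $1\pm i\delta T_0+O(\delta^2)$. On the corresponding cycle $\Gamma$, up to errors $O(\delta^2)$, we have $q=2\sqrt2\,\delta\cos(\tau/\sqrt2)$, $\psi=-2\delta\sin(\tau/\sqrt2)$ and $\xi=0$. Hence
$$J:=\oint q^2\,d\xi=\oint q^2(\psi^2/2-\delta^2)\,d\tau=-2T_0\delta^4+O(\delta^5).$$

From (6), $(W+\psi^2/2)'=-W_\xi(\xi'+2\delta^2)$. On $\Gamma$ we also have $W_\xi=\xi+q^2/4+O(\delta^4)$. Therefore
$$2\delta^2\oint W_\xi\,d\tau=-\oint W_\xi\,d\xi=-J/4+O(\delta^6)>0.\tag{7}$$
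The divergence of (6) is $-W_\xi$, so the two multipliers have product below 1. Since they are conjugate, $\Gamma$ is exponentially attracting. Combining (7) with $\oint dW=0$ also shows that $\chi:=2\delta^2W_\xi-W_q\psi$ has mean zero on $\Gamma$.

**Step 2: the trap.** Let $f_1$ and $f_2$ be $W_q$ and $W_qW_\xi$ minus their means on $\Gamma$. By (6), $f_1$ has a primitive $F_1=-\psi+O(\delta^3)$ along $\Gamma$. Since $W_q=q/2+O(\delta^3)$ there,
$$\oint F_1f_2\,d\tau=-\oint\frac q2\Big(\xi+\frac{q^2}4\Big)dq+O(\delta^6)=J/4+O(\delta^6)\ne0 .$$
Fix $\delta$. For small $\zeta>0$, define
$$B=\zeta\big(f_1(\sigma_z-I)+f_2\sigma_x\big)+\zeta^3(\sigma_z-I/2).$$
The state $|0\rangle$ always earns $\langle0|B|0\rangle=\zeta^3/2$. Nevertheless, every solution of $x'=Bx/2$ along $\Gamma$ decays exponentially.

Indeed, the scalar part of $B$ has mean $-\zeta^3/2$. By the Magnus expansion, the period map of the traceless part has logarithm
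$$-\frac{\zeta^2}{4}\Big(\oint F_1f_2\,d\tau\Big)[\sigma_z,\sigma_x]+O(\zeta^3).$$
For small $\zeta$, this real traceless matrix has positive determinant, so its eigenvalues are imaginary. Fix such a $\zeta$.

Now append to (6) the linear equations
$$D'=-2W_\xi D,\qquad Z'=\tfrac12(BZ+ZB)-(\chi/r)Z,\tag{8}$$
for a scalar $D$ and a $2\times2$ matrix $Z$. There are $\varepsilon,c,C>0$, independent of $r$, with the following property.

**(Stability)** *Suppose a trajectory starts within $\varepsilon$ of $\Gamma$, satisfies (6) up to errors $\varepsilon$, and satisfies (8) up to errors $\varepsilon D$ and $\varepsilon\|Z\|$. Then it stays within $C\varepsilon$ of $\Gamma$, and after time $\tau$ both $D$ and $\|Z\|$ are at most $Ce^{-c\tau}$ times their initial values.*

To see this, note that the return map contracts in a suitable norm. The trajectory therefore follows $\Gamma$ within $O(\varepsilon)$ on every window of a fixed number of periods. By (7), the decay just proved, and $\oint\chi\,d\tau=0$, a long enough window halves $D$ and $\|Z\|$. We may take $\varepsilon$ as small as we like.

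**Step 3: the game.** Choose constants $\ell,L,K,C_0$ in this order, each sufficiently large and independent of $r$. Put $\theta=2/(r\ell)$.

Alice has a flag qubit, which selects engine or trap, and $\ell$ further qubits. On the engine, define the observables
$$s=\frac1{\ell\sqrt\theta}\sum_{i=1}^\ell\sigma_x^{(i)},\qquad e=\frac1{\ell\theta}\sum_{i=1}^\ell(I-\sigma_z^{(i)}).$$

Bob has two identical registers, whose basis states carry labels $(a,b)\in\{(1,1),(-1,1),(0,-1)\}$. Any positive distribution on these labels is proportional to $(e^{\xi+q}/2,\ e^{\xi-q}/2,\ e^{-\xi})$ for a unique $(q,\xi)$, and its mean is $\nabla W$. We assign labels so that the uniform state gives a point $(0,q,\xi)$ within $\varepsilon/2$ of $\Gamma$. Bob also has an $L$-qubit *starter*, labeled $k=0$ on one basis state and $k=1$ on the others.

Against labels $(a,b)$, $(a',b')$ and $k$, Alice's payoff observable is $1/C_0$ times
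$$\frac1r\Big[-(a+a')s-(b+b')(e-\delta^2)+2Kk(1-e)\Big]\ \oplus\ \Big[B(a,b')-Kk\Big].$$
Here $B(a,b')$ acts on the first of the $\ell$ qubits. It is obtained from $B$ by replacing $W_q$ in $f_1$ with $a$, and $W_qW_\xi$ in $f_2$ with $ab'$. The displayed operator is bounded independently of $r$, so $\|U\|\le1$.

**Step 4: the dynamics.** Put $h=\eta/C_0$ and use the time $\tau=ht/r$. The rule $T_r$ respects direct sums and tensor products, so
$$\hat\alpha^{1/r}\ \propto\ \begin{pmatrix}1&z\\z&z^2+D\end{pmatrix}^{\otimes\ell}\oplus(Z\otimes I),\qquad z=\sqrt\theta\,\psi/2,$$
and likewise for the played states. Initially $\psi=0$, $D=1$ and $Z=I$.

Let $p$ be the probability that $k=1$, let $w$ be Alice's weight on the trap, and let $\langle s\rangle,\langle e\rangle$ be expectations conditional on the engine. With primes now denoting one-step difference quotients, expanding the update gives
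$$\begin{aligned}
\psi'&=-W_q(1+D-z^2)-(W_\xi+Kp)\psi,& q'&=(1-w)\langle s\rangle,\\
(\log D)'&=-2(W_\xi+Kp)+\theta W_q\psi,& \xi'&=(1-w)(\langle e\rangle-\delta^2),\\
Z'&=\tfrac12(BZ+ZB)-\big(\tfrac\chi r+(1+\tfrac2r)Kp\big)Z,\quad& \big(\log\tfrac p{1-p}\big)'&=-2K(1-w)(1-\langle e\rangle)+rKw .
\end{aligned}\tag{9}$$
The right column is exact when its right-hand sides are evaluated at the played state, and it defines $q$ and $\xi$. For bounded $\psi$ and $D$, the left column has errors $O(r\int w\,d\tau)+O_K(h)$, multiplied by $\|Z\|$ in the last row.

The first error arises because $B(a,b')$ also shifts Bob's log-weights. It is in any case $O(1)$, as the labels are bounded. The second is the discretization error. It is uniform in $r$ because one step depends smoothly on $(\psi,D,\sqrt\theta,h/r)$, including at $\theta=0$.

The $2\times2$ engine matrix has determinant $D$ and top eigenvalue at least 1. So $w\le2^\ell\|Z\|^r$, and each engine qubit has a Bloch vector of length at least $1-2D^r$. Its angle $\varphi$ from the $\sigma_z$ axis satisfies $\tan\varphi=2z/(1-z^2-D)$. Consequently
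$$|\langle s\rangle|\le|\varphi|/\sqrt\theta,\qquad0\le\langle e\rangle\le\varphi^2/(2\theta)+r\ell D^r.\tag{10}$$
For $D\le1/4$ and bounded $\psi$, the same formulas give
$$\langle s\rangle=\psi+O(D+\theta),\qquad\langle e\rangle=\psi^2/2+O(\ell D+\theta).\tag{11}$$

**Step 5: start-up.** Consider $\tau\le K^{-1/2}$. Here (9) gives $D\le2$ and $|\psi|=O(\tau)$. The starter's log-odds begin at $\log(2^L-1)$ and fall at rate at most $2K$. Hence $p\ge1/2$ until $\tau_1=L/(4K)$, and so
$$D,\|Z\|\le e^{-K\tau/3}\quad(\tau\le\tau_1),\qquad D,\|Z\|\le2e^{-L/12}\quad(\tau_1\le\tau\le K^{-1/2}).$$
It follows that $|\varphi|=O(\sqrt{\theta/K})$.

The quantity $r(\ell D^r+w)$ has integral $O_\ell(1/K)$ up to $\tau_1$, and is $O(2^\ell e^{-L/12})$ afterwards. By (9) and (10), the starter's log-odds rise by at most $O_\ell(1)$ before $\tau_1$ and then fall at rate at least $K$.

Thus, at time $K^{-1/2}$, the quantities $Kp$ and $r\int w\,d\tau$ and the displacement of $(\psi,q,\xi)$ all tend to zero as $K\to\infty$, uniformly in $r$.

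**Step 6: the long run.** From this time on, (9) and (11) show that (6) and (8) hold with errors
$$O\Big(\theta+\ell D+w+Kp+r\int w\,d\tau\Big)+O_K(h).$$
As long as these errors are below $\varepsilon$, (Stability) gives $D,\|Z\|=O(e^{-L/12}e^{-c\tau})$. Then $rw\le2^\ell\|Z\|$ and $\langle e\rangle\le1/4$, so the starter's log-odds keep falling at rate at least $K$. By our choice of constants, the errors are then below $\varepsilon/2$. By induction they never reach $\varepsilon$. In particular, $\int_0^\infty(Kp+w)\,d\tau$ is bounded by an absolute constant.

Let $\bar p,\bar w$ be the averages over the run, and measure payoffs in units of $1/C_0$. Against Bob's output, the trap state $|0\cdots0\rangle$ earns $\zeta^3/2-K\bar p$. Against Alice's output, Bob can choose $k=0$ and mean-zero labels, which holds her to $O(\bar w)$. The run lasts for time $S/(C_0r)$, so $\mathrm{Gap}\ge\zeta^3/(2C_0)-O(r/S)$. This proves Lemma 2. ∎

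## GENERAL MULTIPLICATIVE RULES

A *multiplicative rule* gives, in each dimension, a smooth map $M(\rho,G)$ from full-rank states and Hermitian matrices to full-rank states. We require that $M(\rho,G)\propto\rho e^G$ when $\rho$ and $G$ commute, and that $M$ commutes with unitary conjugation and transposition. Examples are $T_r$ and the normalization of $\rho^{1/2}e^G\rho^{1/2}$. The rule is *tangent* in dimension $d$ if $M(\rho,G)=\Lambda(\log\rho+G)+O(\|G\|^2)$ at every $\rho$.

**Theorem 2 (Rigidity).** *Suppose a multiplicative rule is not tangent in dimension $d=2^n\ge4$. Then there are $m$ and $c>0$, depending on the rule and on $d$, with the following property. For each $\eta\in(0,1/4]$, there is a game with $n$ qubits for Alice and $m$ for Bob in which every convex combination of Alice's iterates in (1) is strictly dominated by margin $c$.*

*Conversely, suppose the rule is tangent in both players' dimensions. Then for every $\epsilon>0$, some $\eta$ and $N$ yield an $\epsilon$-Nash equilibrium of every game in those dimensions.*

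In the first case, no stopping time or averaging scheme achieves gap below $c$. The converse follows from the upper-bound argument of Theorem 1, because $\gamma=O_S(\eta)$ for fixed $S$. We prove the first claim in three steps.

**Step 1: a closed triangle with independent sides.** Let $\mathfrak h$ be the traceless Hermitian matrices, and write Alice's state as $\Lambda(Y)$ with $Y\in\mathfrak h$. Put $\Phi(Y)=\log(\mathrm{Tr}\,e^Y/d)$. To first order, the rule is $Y\mapsto Y+R_YG$, where $R_Y$ is linear and $R_YI=0$. Let $\phi_G^\lambda$ be the flow of $\dot Y=R_YG$. It equals $Y+\lambda G$ when $G\in\mathfrak h$ commutes with $Y$.

For diagonal $Y$, covariance under diagonal unitaries and transposition forces $R_Y$ to multiply each off-diagonal entry by a real number $\mu_{ij}(Y)$. In particular,
$$\langle\Lambda(Y),G-R_YG\rangle=0\qquad(Y,G\in\mathfrak h).\tag{12}$$

Take $G_1,G_2,G_3\in\mathfrak h$ and positive $t_0,t_1,t_2$ with sum 1. Set $Y_0=0$ and $Y_j=\phi^1_{G_j}Y_{j-1}$. Let $\rho(\tau)$, for $\tau\in[0,1]$, take the values $\Lambda(Y_0),\dots,\Lambda(Y_3)$ for durations $t_0/2,t_1,t_2,t_0/2$, with jumps at $\tau_1,\tau_2,\tau_3$. Define
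$$c_j=\int_0^1\langle G_j,\Lambda(\phi^\lambda_{G_j}Y_{j-1})\rangle\,d\lambda,\qquad e_j=\int_0^1\langle G_j,\rho(\tau)\rangle\,d\tau-c_j .$$
We construct a family of such data in which $(Y_3,e_1,e_2,e_3)$ has a nondegenerate zero.

Since $\mu_{ij}(0)=1$, continuity gives a diagonal $Y$ at which some $\mu=\mu_{ij}(Y)$ is positive and different from 1. Put $\rho=\Lambda(Y)$ and $V=V_0+V_1$. Here $V_1=|i\rangle\langle j|+|j\rangle\langle i|$, and $V_0\ne0$ is diagonal, traceless and orthogonal to $\rho$. Let $\dot\rho=D\Lambda(Y)[V_0+\mu V_1]$. The Hessian of $\Phi$ is positive definite and makes $V_0,V_1$ orthogonal, so
$$\langle V,\dot\rho\rangle>0,\qquad\langle V-R_YV,\dot\rho\rangle\ne0 .$$

For small $\delta$ and parameters $\vartheta=(H,\nu,x,y)\in\mathfrak h\times\mathbb R^3$, take
$$G_1=Y+H,\quad G_2=\delta V+\delta^2\nu Y,\quad G_3=-\phi^1_{G_2}Y,\quad(t_0,t_1,t_2)=(1-x,\ x(1-y),\ xy).$$
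At $H=0$ we have $Y_3=0$, and $\partial Y_3/\partial H$ is invertible because flows are local diffeomorphisms. It remains to treat the $e_j$ at $H=0$.

By (12), $c_j=\Phi(Y_j)-\Phi(Y_{j-1})$, so $\sum_jc_j=0$. Put $Y^\lambda=\phi_{G_2}^\lambda Y$ and $\tilde\rho=(1-y)\rho+y\Lambda(Y_2)$. Using (12) again,
$$\sum_je_j=x\int_0^1\langle\tilde\rho-\Lambda(Y^\lambda),\ G_2-R_{Y^\lambda}G_2\rangle\,d\lambda .$$
Since $\Lambda(Y^\lambda)=\rho+\delta\lambda\dot\rho+O(\delta^2)$, we obtain, with smooth remainders,
$$\begin{aligned}
e_1&=x\langle Y,\rho\rangle-\Phi(Y)+O(\delta),\\
\delta^{-2}(e_1+e_2+e_3)&=x(y-\tfrac12)\langle V-R_YV,\dot\rho\rangle+O(\delta),\\
\delta^{-2}e_2&=(x-1)\nu\langle Y,\rho\rangle+(xy-\tfrac12)\langle V,\dot\rho\rangle+O(\delta).
\end{aligned}$$
Strict convexity gives $0<\Phi(Y)<\langle Y,\rho\rangle$. At $\delta=0$, this triangular system therefore has a nondegenerate zero with $x\in(0,1)$ and $y=1/2$. Fix a small $\delta>0$, and let $\vartheta^*$ be the zero given by the implicit function theorem.

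At $\vartheta^*$, the integrand of each $c_j$ has positive derivative. For $j=1,3$ this is strict convexity of $\Phi$, and for $j=2$ it follows from $\langle V,\dot\rho\rangle>0$. The $G_j$ are also linearly independent, because $G_1$, $G_2/\delta$ and $\sum_jG_j/\delta$ are close to $Y$, $V$ and $(1-\mu)V_1$. So some $E\in\mathfrak h$ has $\langle G_j,E\rangle>0$ for all $j$.

We restrict $\vartheta$ to a small closed ball around $\vartheta^*$ on which these properties persist.

**Step 2: Bob traces the triangle.** Let $f_j(\tau)=\int_0^\tau(c_j-\langle G_j,\rho(\tau')\rangle)\,d\tau'$. At $\vartheta^*$, this is a periodic piecewise linear function with breakpoints $\tau_1,\tau_2,\tau_3$. It increases into $\tau_j$ and decreases out of it, so $\tau_j$ is its unique maximum. This remains true on a small ball. Put $s_j=1/f_j(\tau_j)$ and $x_j=s_jf_j-1$. Then $x_j\le0$, with equality only at $\tau_j$.

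Give three of Bob's basis states the payoff observables $A_j=s_j(G_j-c_jI)$, and give all the others $A_0=0$. Let $p_j$ be his total weight on $A_j$, and put $\xi_j=\log(p_j/p_0)$ and $L=\log(2^m-3)$. The small-step limit of (1) is
$$\dot Y=R_Y\sum_jp_jA_j,\qquad\dot\xi_j=-\langle A_j-A_0,\Lambda(Y)\rangle,\qquad Y(0)=0,\quad\xi_j(0)=-L.\tag{13}$$
We claim that $Y(L)\to Y_3$ and $\xi(L\tau)/L\to x(\tau)$ as $m\to\infty$, uniformly in $\vartheta$.

It suffices to argue along convergent sequences of parameters. Split $[0,1]$ into three intervals, each containing one $\tau_j$ in its interior, and treat them in turn. On the $j$-th interval, $x_i\le-2\gamma$ for $i\ne j$ and some $\gamma>0$. Let $\lambda=s_j\int p_j\,dt$, measured from the start of the interval. Stop if $\lambda$ reaches a fixed value slightly above 1, or if some $\xi_i$ with $i\neq j$ reaches $-\gamma L$.

Until then, the other two actions contribute $O(Le^{-\gamma L})$ in total. By Grönwall's inequality,
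$$Y=\phi_{G_j}^\lambda Y_{j-1}+o(1),\qquad\log\Big(1+\sum_ie^{\xi_i}\Big)=\int_0^\lambda\big(c_j-\langle G_j,\Lambda(\phi_{G_j}^{\lambda'}Y_{j-1})\rangle\big)d\lambda'+o(1).$$
The integral is strictly concave in $\lambda$ and vanishes at 0 and 1. Hence $\lambda\le1+o(1)$ and $\xi_j\le O(1)$. Moreover, $p_j$ is bounded below while $\lambda$ lies in a compact subset of $(0,1)$.

On the scale $\tau=t/L$, any limit of $\lambda$ is therefore a step from 0 to 1. The step can occur only when $\xi_j/L$ reaches 0, and must occur then, so it occurs at $\tau_j$. Thus $\xi/L$ converges to $x$ up to the stopping time, and neither stopping condition is met. This proves the claim.

The displacement $(Y(L),(\xi(L)-\xi(0))/L)$ thus converges uniformly to $(Y_3,(-s_je_j)_j)$, which has a nondegenerate zero at $\vartheta^*$. By Brouwer's theorem, every continuous map sufficiently close to this limit has a zero in the ball. Fix $m$ large, and then replace $A_0$ by a sufficiently small positive multiple of $E$. Every small continuous perturbation of the displacement still has a zero, and now $\langle A_j,E\rangle>0$ for all four observables.

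**Step 3: discrete time.** Divide the game by a large constant $C_0$, and put $h=\eta/C_0$. In the coordinates $z=(Y,\xi)$, method (1) reads
$$z_{t+1}=\hat z_t+hf(\hat z_t,z_t),\qquad\hat z_{t+1}=\hat z_t+hf(\hat z_t,z_{t+1}),$$
where $f$ is smooth and $f(z,z)$ is the field (13) up to $O(h)$. Cut $f$ off outside a neighborhood of the trajectories of (13) on $[0,L]$, so that it is bounded by some $K$ and is $K$-Lipschitz in each argument. For $t\le P=\lfloor L/h\rfloor$, the iterates follow (13) within $O(h)$.

Requiring $\hat z_P=\hat z_0$ would not close the orbit, since $z_P$ may differ from $z_0$. We correct for this by the Lyapunov–Perron method. Fix $v_0=z_P-z_0$, and consider the equations
$$\begin{aligned}
v_{t+1}&=\hat v_t+h\big[f(\hat z_t+\hat v_t,z_t+v_t)-f(\hat z_t,z_t)\big],\\
\hat v_t&=-h\sum_{s\ge t}\big[f(\hat z_s+\hat v_s,z_{s+1}+v_{s+1})-f(\hat z_s,z_{s+1})\big].
\end{aligned}$$
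Use the norm $\sup_{t\ge0}2^t\max\{4|\hat v_t|,|v_{t+1}|\}$. For $hK\le1/20$, the right-hand sides define a $1/2$-contraction that moves the zero sequence by at most $2hK$. Its fixed point has norm at most $4hK$. Also, $\hat v_0$ is continuous in $\vartheta$, being a uniform limit of continuous Picard iterates.

By Step 2, some $\vartheta$ satisfies $\hat z_P-\hat z_0-\hat v_0=0$. The sequence $(\hat z_t+\hat v_t,z_t+v_t)$ is then the orbit starting at $(\hat z_P,z_P)$, so $|\hat z_{t+P}-\hat z_t|\le hK2^{-t}$ for every $t$. Summing over periods shows that the iterates stay within $O(h)$ of the arc (13) forever. In particular, the cutoff is never active.

Hence all of Alice's iterates satisfy $\alpha_t\succeq\kappa I$, for some $\kappa>0$ independent of $\eta$. For any convex combination $\bar\alpha$ of them, $\bar\alpha+\kappa E/\|E\|$ is a state. It beats $\bar\alpha$ against every $\beta$ by at least $\kappa\min_j\langle A_j,E\rangle/(C_0\|E\|)$, which is bounded below on the parameter ball. ∎

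The game in Theorem 2 is tuned to $\eta$, and the game in Lemma 1 is tuned to $\eta$ and $N$. Our proofs do not address varying step sizes, which we leave as an open problem.

**Conjecture 1.** *For large $n$ and small $\epsilon$, the requirement $r=\Omega(n/\epsilon^{3/2})$ holds for every schedule of step sizes in $(0,1/4]$ and every choice of averaging weights fixed in advance.*

---

**ALGORITHM 1:** Trotterized Single-Call Mirror-Prox (Alice's side; Bob's is symmetric)

**Input:** step size $\eta$, horizon $N$, Trotter number $r$.
Set $\hat V_0=I$ and $\alpha_0=I/d$. Play $\alpha_0$ and receive feedback $G_0$.
**for** $t=0,\dots,N-1$ **do**
▹ **Filter** the stored matrix: $V_{t+1}=e^{\eta G_t/2r}\,\hat V_t\,e^{\eta G_t/2r}$.
▹ **Play** $\alpha_{t+1}=V_{t+1}^r/\mathrm{Tr}\,V_{t+1}^r$ and receive $G_{t+1}$ from Roger.
▹ **Store** $\hat V_{t+1}=e^{\eta G_{t+1}/2r}\,\hat V_t\,e^{\eta G_{t+1}/2r}$.
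**end**
**Output:** $\frac1N\sum_{t=0}^{N-1}\alpha_t$.
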